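# Nonparametric estimation of the continuous-discrete density of a whole failure history by wavelets: the price of unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

From $n$ independent units we estimate, under the $\mathbb L_1$ risk, the joint density of the times and causes of all the failures of a unit during $[0,1]$. Every unit has its own unobserved cause specific hazards. These are $s$-Hölder functions of known $d$ dimensional summaries of its past. Their law across units is arbitrary, except that their Hölder norm has a tail of order $\exp(-cx^\gamma)$. The observed process is in general not Markov, and its density has an unbounded number of variables.

For $\gamma>d/(s+d)$ we prove that an adaptive, though not computationally efficient, estimator attains the rate $n^{-s/(2s+d)}$ with no logarithmic factor. For a uniform design, such as calendar time, this is the minimax rate even when all units are identical. For such a design and $\gamma<d/(s+d)$, no estimator attains any power of $n$.

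We also treat units driven by a hidden Markov jump process on an arbitrary state space, with rates of bounded $s$-Hölder norm in time. For non-integer $s$ the minimax risk is then $n^{-s/(2s+1)}\exp\{\Theta((\ln n)^{1/3})\}$.

**Key words and phrases:** Density estimation, competing risks, recurrent events, frailty, wavelets, metric entropy, adaptivity.

## 1 Introduction

A density becomes much harder to estimate as the number of its variables grows. With smoothness $s$ and $k$ continuous variables, the best $\mathbb L_1$ error is of order $n^{-s/(2s+k)}$. It is therefore useful to know which variables do not count. Chesneau, Dewan and Doosti (2011) studied this question for the time $T$ and the cause $\delta$ of the first failure of a series system. They obtained one dimensional rates for wavelet estimators of the two dimensional density of $(T,\delta)$. Minimax results for mixed variables are given by Efromovich (2011) and by Norets and Pelenis (2022).

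A repaired system fails again, and a patient passes through several states. The observation is then a history $(T_1,\delta_1,T_2,\delta_2,\ldots)$ of random length, and predicting the future of a unit from its past requires the law of that history. If all units share the same hazards, it suffices to estimate these hazards (see Aalen (1978), Andersen *et al.* (1993) and Reynaud-Bouret (2006)).

Real units differ in ways that are not recorded. Every past failure then carries information about the next one, and the density no longer factorizes. The usual remedy is a scalar frailty multiplying a common hazard, with a parametric law (Vaupel *et al.* (1979), Murphy (1995)) or an unspecified one (Heckman and Singer (1984)). For hazards that vary also in shape, Wu *et al.* (2013) estimate mean and covariance functions. We know of no earlier rate for the law of the whole history when the mixing law is unknown and infinite dimensional.

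The closest results concern mixtures in a fixed dimension. Ghosal and van der Vaart (2001) obtained nearly parametric rates for normal mixtures by matching moments. For sums of finitely many product functions, Vandermeulen and Ledent (2021) and Chhor *et al.* (2024) obtained one dimensional rates up to logarithms, with bounds that grow with the number of components.

General tools do not settle our problem. In a Hilbert space, passing to the convex hull can raise an entropy of order $\varepsilon^{-r}$, $r<2$, to nearly $\varepsilon^{-2}$ (Carl *et al.* (1999)). Tensor product wavelets (Neumann (2000)) lose a power of $\ln n$ that grows with the number of failures.

Here every unit has its own hazard functions, of smoothness $s$ in $d$ known summaries of its past. Put $\beta=d/(s+d)$. We prove three things.

1. If the Hölder norm of the hazards has a tail of order $\exp(-cx^\gamma)$ with $\gamma>\beta$, the density of the whole history can be estimated at the rate $n^{-s/(2s+d)}$. For the uniform and clock designs defined below, this is the minimax rate for identical units. Infinite dimensional heterogeneity then costs only a constant factor.
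2. The exponent $\beta$ is sharp. For a uniform design and $\gamma<\beta$, the minimax risk decreases more slowly than every power of $n$.
3. If the hidden state evolves as a Markov jump process whose rates have bounded $s$-Hölder norm in time, the exponent of $n$ is still the one dimensional one. For non-integer $s$ there is an unavoidable extra factor $\exp\{\Theta((\ln n)^{1/3})\}$.

Section 2 describes the models and Section 3 the wavelets. Section 4 presents the estimators and the entropy bounds behind them. The results are stated in Section 5 and proved in Section 6. Three classical lemmas are recalled in an appendix.

## 2 Repeated competing risks

There are $m$ causes of failure. A *history* is a list
$$\omega=((t_1,\delta_1),\ldots,(t_k,\delta_k)),\qquad k\ge0,\quad 0<t_1<\cdots<t_k\le1,\quad \delta_i\in\{1,\ldots,m\}.$$
Densities and the norm $\|\cdot\|_1$ refer to the measure $\mu$ that is Lebesgue measure in the times and counting measure in $k$ and the causes. We observe i.i.d. histories $\omega_1,\ldots,\omega_n$ with density $f$.

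For $s>0$, the Hölder norm $\|a\|_s$ of a function on $[0,1]^d$ is the largest of the following quantities:

- the uniform norms of its derivatives of orders $0,\ldots,\lceil s\rceil-1$;
- the Hölder constants, with exponent $s-\lceil s\rceil+1$ for the maximum distance, of its derivatives of order $\lceil s\rceil-1$.

The same definition applies to functions with values in a Banach space.

**Heterogeneous units.** A *design* consists of known processes $Y_j(t)\in[0,1]$ and $X_j(t)\in[0,1]^d$, $j=1,\ldots,m$. They are measurable functions of $t$ and of the history strictly before $t$. A *profile* is a function $a\ge0$ on $\mathcal X=[0,1]^d\times\{1,\ldots,m\}$, and we put $\|a\|_s=\max_j\|a(\cdot,j)\|_s$. A unit with profile $a$ has cause specific hazards
$$h(t,j)=Y_j(t)\,a(X_j(t),j).$$

Put $x_i=(X_{\delta_i}(t_i),\delta_i)$ and $y_i=Y_{\delta_i}(t_i)$. Define a measure $\nu_\omega$ on $\mathcal X$, of mass at most $m$, by $\int v\,d\nu_\omega=\sum_j\int_0^1Y_j(t)v(X_j(t),j)\,dt$. For bounded $a$, Jacod's formula (see Andersen *et al.* (1993)) shows that the history has the probability density
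$$L_a(\omega)=\prod_{i=1}^k y_i\,a(x_i)\;\exp\Big(-\int a\,d\nu_\omega\Big).\tag{2.1}$$

The profiles of the units are drawn independently from an unknown law $G$ and are not observed. Hence $f=f_G=\int L_a\,G(da)$. For $A,M\ge1$ and $\gamma>0$ we consider the classes
$$\mathcal F_s(A)=\{f_G:\ G(\|a\|_s\le A)=1\},$$
$$\mathcal F_s(\gamma,M)=\{f_G:\ G(\|a\|_s>x)\le e^{1-(x/M)^\gamma}\text{ for all }x>0\}.$$

The following are examples of designs.

- *One failure.* Take $X_j(t)=t$, and $Y_j=1$ up to the first failure and $0$ afterwards. This is the usual competing risks model.
- *Minimal repair.* Take $X_j(t)=t$ and $Y_j=1$. The history is a marked Cox process.
- *Replacement.* Take $Y_j=1$, and let $X_j(t)$ be the age of component $j$, which is renewed at each of its failures.
- *Multi-state models.* The causes are the transitions, and $Y_j$ indicates that transition $j$ is possible. The variable $X_j$ is time, the duration in the current state, or both.

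Our upper bounds hold for every design. Lower bounds need a design that is not degenerate, and we use two kinds.

- A design is *uniform* if $Y_1=1$ and $X_1$ is a non-random map carrying Lebesgue measure on $[0,1]$ to Lebesgue measure on $[0,1]^d$. Minimal repair is an example.
- It is a *clock design* if $d=1$ and, up to the first failure, $Y_1=1$ and $X_1(t)=t$. The first three examples are clock designs.

**Evolving hidden states.** In our second model a unit follows a Markov jump process on an arbitrary measurable space, with an arbitrary initial law $\pi$. It jumps from $z$ to $dz'$, possibly with $z'=z$, at the rates $Q_j(t;z,dz')$, $j=0,\ldots,m$. A jump of type $j\ge1$ is recorded as a failure with cause $j$. The states and the jumps of type $0$ are not seen.

We regard $Q_j(t)$ as an operator on bounded measurable functions with the uniform norm. We write $\mathcal M_s(A)$ for the set of all densities of recorded histories that arise with $\max_j\|Q_j\|_s\le A$. The state space is unknown and may be infinite.

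## 3 Wavelets

We use the piecewise polynomial wavelets of Alpert (1993). Fix integers $N\ge s$ and $\tau\ge0$. Let $V_j$ be the space of functions that are polynomials of degree less than $N$ in each variable on every dyadic cube of side $2^{-j}$. Let $(\psi_\lambda)_{\lambda\in\Lambda_0}$ be an orthonormal basis of $V_\tau$. For $l\ge1$, let $(\psi_\lambda)_{\lambda\in\Lambda_l}$ be an orthonormal basis of $V_{\tau+l}\ominus V_{\tau+l-1}$. These bases are built cube by cube. Then
$$|\Lambda_l|\le C2^{d(\tau+l)},\qquad \sum_{\lambda\in\Lambda_l}|\psi_\lambda(x)|\le C2^{d(\tau+l)/2}.\tag{3.1}$$

The wavelet series of a Hölder function $v$ converges uniformly. For $\lambda\in\Lambda_l$, Taylor's formula gives
$$\Big\|\int v\,\psi_\lambda\Big\|\le C2^{-d(\tau+l)/2}\times\begin{cases}\|v\|_\infty,&l=0,\\ \|v\|_s\,2^{-s(\tau+l)},&l\ge1.\end{cases}\tag{3.2}$$
This also holds for Banach space valued $v$. The constants do not depend on $\tau$. On $\mathcal X$ we take one copy of the basis for each cause.

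## 4 Estimators

Let $H(\varepsilon,\mathcal S,\|\cdot\|)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $\mathcal S$. The centres can be taken in $\mathcal S$ at the cost of doubling $\varepsilon$. Throughout, $\beta=d/(s+d)$.

The estimators rest on the following lemmas, which are proved in Section 6. The first is the main step. It says that the $q$th moment function of a smooth random function, although it has $q$ arguments, has the entropy exponent of a function of one argument.

**Lemma 4.1** *Let $D\ge1$. Let $e_\lambda$, $\lambda\in\Lambda_l$, $l\ge0$, be functions on $\mathcal X$ such that*
$$|\Lambda_l|\le D2^{dl},\qquad \sum_{\lambda\in\Lambda_l}|e_\lambda(x)|\le2^{-sl}.$$
*Consider all random functions*
$$u=\sum_\lambda\xi_\lambda e_\lambda,\qquad|\xi_\lambda|\le1,\tag{4.1}$$
*with an arbitrary joint law of the $\xi_\lambda$. Let $\mathcal T_q$ be the set of their moment functions $E u^{\otimes q}(x_1,\ldots,x_q)=E(u(x_1)\cdots u(x_q))$. Then there is a constant $C=C(s,d)$ such that, for all $q\ge1$ and $\varepsilon>0$,*
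$$H(\varepsilon,\mathcal T_q,\|\cdot\|_\infty)\le C^{D+q}\varepsilon^{-d/s}.$$

The proof applies Maurey's sampling argument (Pisier (1981)) separately to each block of tensor product wavelet coefficients.

**Lemma 4.2** *Let $a^0$ be a bounded profile and $\rho>0$. Consider all laws $G$ of profiles $a^0+\rho u$ with $u$ as in (4.1). There are $C=C(s,d,m)$ and $z\in(0,C\rho]$ with the following property. For every $\varepsilon>0$, these laws can be divided into at most $\exp(e^{C(D+\rho)}\varepsilon^{-d/s})$ groups so that, within a group,*
$$|f_G(\omega)-f_{G'}(\omega)|\le\varepsilon L_{a^0+z}(\omega)\quad\text{for all }\omega.$$

The proof expands (2.1) in a power series. This is in the spirit of Ghosal and van der Vaart (2001) and of Cohen and DeVore (2016).

**Lemma 4.3** *For every design and all $\varepsilon>0$ and $A\ge1$,*
$$H(\varepsilon,\mathcal F_s(A),\|\cdot\|_1)\le e^{CA^\beta}\varepsilon^{-d/s},\qquad C=C(s,d,m).$$
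*If $\gamma>\beta$, then $H(\varepsilon,\mathcal F_s(\gamma,M),\|\cdot\|_1)\le C\varepsilon^{-d/s}$ with $C=C(s,d,m,\gamma,M)$. The constants are locally bounded in the parameters.*

**An adaptive estimator.** Let $n\ge2$. Consider the classes $\mathcal F_s(A)$ and $\mathcal F_s(\gamma,M)$ with
$$s,\gamma\in\{i/\lceil\ln n\rceil:1\le i\le n\},\qquad A,M\in\{1,\ldots,n\}.$$
They are totally bounded, by Lemma 4.3 and truncation of $G$. For each class and each $\varepsilon\in\{2^{-1},\ldots,2^{-n}\}$, take a smallest $\varepsilon$-net inside the class. This gives at most $n^5$ nets. Call their union $\mathcal G$.

For $g\in\mathcal G$, let $K(g)$ be the size of the smallest of these nets that contains $g$, and put
$$p(g)=\sqrt{(\ln K(g)+5\ln n)/n}.$$
With $P_n$ the empirical measure, we define $\hat f^{Ad}$ as a minimizer over $\mathcal G$ of
$$\operatorname{crit}(g)=p(g)+\max_{g'\in\mathcal G}\Big\{\Big|\int_{\{g>g'\}}g\,d\mu-P_n(g>g')\Big|-p(g')\Big\}.\tag{4.2}$$
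This is a penalized form of the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001). It depends only on the design and the data.

**Lemma 4.4** *For every density $f$,*
$$E\|\hat f^{Ad}-f\|_1\le\min_{g\in\mathcal G}\{3\|g-f\|_1+8p(g)\}+6n^{-1/2}.$$

**The maximum likelihood estimator.** Let $\mathcal F_s^+(A)$ be the set of the $f_G$ for which $G$ is carried by $\{a:\ a\ge1/A,\ \|a\|_s\le A\}$. Let $\hat f^{ML}$ maximize $\prod_if(\omega_i)$ over $\mathcal F^+_s(A)$. A maximizer exists because this set of profiles is compact in the uniform norm and $a\mapsto L_a(\omega)$ is continuous. This is the estimator of Kiefer and Wolfowitz (1956), with a function as the mixing variable.

**A linear estimator.** For $\mathcal M_s(A)$ we take $d=1$ and the integer $J$ with $2^J\le n^{1/(2s+1)}<2^{J+1}$. For $k\ge1$ we use the basis of Section 3 with $k\le2^\tau<2k$. To $\mathbf l=(l_1,\ldots,l_k)$ we give the weight
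$$w(\mathbf l)=\sum_{i:\,l_i\ge1}(\tau+l_i).$$
Let $W_k$ be spanned by the restrictions to $\Delta_k=\{0<t_1<\cdots<t_k\le1\}$ of the products $\psi_{\lambda_1}\otimes\cdots\otimes\psi_{\lambda_k}$ with $\lambda_i\in\Lambda_{l_i}$ and $w(\mathbf l)\le J$.

Let $(g_r)$ be an orthonormal basis of $W_k$ in $\mathbb L_2(\Delta_k)$. For a sequence of $k$ causes $\boldsymbol\delta$, set
$$\hat f^L(\mathbf t,\boldsymbol\delta)=\sum_r\Big(\frac1n\sum_{i:\ \omega_i\text{ has causes }\boldsymbol\delta}g_r(\text{times of }\omega_i)\Big)g_r(\mathbf t).\tag{4.3}$$
The probability of the empty history is estimated by its frequency.

## 5 Results

### 5.1 Theoretical results

**Theorem 5.1 (Upper bounds for $\hat f^{Ad}$)** *Consider any design, and let $s>0$ and $n\ge2$.*

*(i) There is $C=C(s,d,m)$ such that, for all $A\ge1$,*
$$\sup_{f\in\mathcal F_s(A)}E\|\hat f^{Ad}-f\|_1\le e^{CA^\beta}n^{-s/(2s+d)}.$$

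*(ii) There are $C,c>0$, depending on $s,d,m,\gamma,M$, such that*
$$\sup_{f\in\mathcal F_s(\gamma,M)}E\|\hat f^{Ad}-f\|_1\le\begin{cases}Cn^{-s/(2s+d)},&\gamma>\beta,\\ C\exp(-c(\ln n)^{\gamma/\beta}),&\gamma\le\beta.\end{cases}$$

**Theorem 5.2 (Upper bound for $\hat f^{ML}$)** *Consider any design and let $s>d/2$. Then there is $C=C(s,d,m,A)$ such that*
$$\sup_{f\in\mathcal F^+_s(A)}E\int\Big(\sqrt{\hat f^{ML}}-\sqrt f\Big)^2d\mu\le Cn^{-2s/(2s+d)}.$$

Write $\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_1$, where the infimum is over all estimators.

**Theorem 5.3 (Lower bounds)** *Let $s>0$ and $n\ge2$.*

*(i) For a uniform design or a clock design,*
$$\mathcal R_n(\{L_a:\|a\|_s\le1\})\ge c\,n^{-s/(2s+d)}.$$

*(ii) For a uniform design and all $A\ge1$,*
$$\mathcal R_n(\mathcal F_s(A))\ge c\min\{1,\ e^{cA^\beta}n^{-s/(2s+d)}\}.$$

*(iii) For a uniform design,*
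$$\mathcal R_n(\mathcal F_s(\gamma,M))\ge c\exp(-C(\ln n)^{\gamma/\beta}).$$

*Here $c=c(s,d)>0$, and $C$ depends also on $\gamma$ and $M$.*

The class in (i) describes identical units and is contained in every $\mathcal F_s(\gamma,M)$. So, for these designs and $\gamma>\beta$, heterogeneity does not change the order of the minimax risk. Parts (ii) and (iii) show that the exponent $\beta$ in Theorem 5.1 cannot be lowered.

**Theorem 5.4 (Evolving hidden states)** *Let $s>0$ and $A\ge1$. There are $C,c>0$, depending on $s,m,A,N$, such that for $n$ large enough*
$$\sup_{f\in\mathcal M_s(A)}E\|\hat f^L-f\|_1\le n^{-s/(2s+1)}e^{C(\ln n)^{1/3}}.$$
*If $s$ is not an integer, then also*
$$\mathcal R_n(\mathcal M_s(A))\ge n^{-s/(2s+1)}e^{c(\ln n)^{1/3}}.$$

### 5.2 Some consequences

Since $\beta<1$, exponential tails always give the rate $n^{-s/(2s+d)}$. This covers a gamma or inverse Gaussian frailty multiplying a random shape of bounded Hölder norm, with any dependence between the two. By Fernique's theorem it also covers hazards that are squares of Gaussian processes with $s$-Hölder paths. The estimator does not use these forms.

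The $\mathbb L_1$ bound controls prediction. Take any decision based on the past of a new unit, with a loss in $[0,1]$ that may depend on its whole history. The rule that is optimal under $\hat f^{Ad}$ has excess risk at most $\|\hat f^{Ad}-f\|_1$ over the rule that knows $G$.

Lemma 4.1 also applies in a fixed dimension. Fix $q$ and $A$, and consider all mixtures of products $p_1\otimes\cdots\otimes p_q$ of densities on $[0,1]^d$ with $\|p_i\|_s\le A$. Such a mixture is a restriction of a $q$th moment function, with $m=q$. Selection from a net as in Lemma 4.4 therefore estimates it at the $\mathbb L_1$ rate $n^{-s/(2s+d)}$, whatever the number of components.

The estimator $\hat f^L$ is explicit, but $\hat f^{Ad}$ compares exponentially many candidates. We make no claim about computing $\hat f^{Ad}$ or $\hat f^{ML}$ in polynomial time, or about estimating $G$ itself.

## 6 Proofs

**Notations.** The letters $C$ and $c$ stand for positive constants that may change from line to line. They never depend on $n$, $\varepsilon$, $q$, $k$, $D$ or the levels. They depend on $A$ only in the proofs of Theorems 5.2 and 5.4. We write $\mathrm{KL}$ for the Kullback-Leibler divergence.

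**Proof of Lemma 4.1.** For $\mathbf l=(l_1,\ldots,l_q)$ put
$$L=\sum_il_i,\qquad l^*=\max_il_i,\qquad R=L-l^*.$$
Let $\Gamma_{\mathbf l}$ be the array of the moments $E(\xi_{\lambda_1}\cdots\xi_{\lambda_q})$, $\lambda_i\in\Lambda_{l_i}$. These are the coefficients of $Eu^{\otimes q}$ on the products $e_{\lambda_1}\otimes\cdots\otimes e_{\lambda_q}$. If every entry of every $\Gamma_{\mathbf l}$ is changed by at most $\eta_{\mathbf l}$, then $Eu^{\otimes q}$ changes in the uniform norm by at most
$$\sum_{\mathbf l}\eta_{\mathbf l}2^{-sL}.\tag{6.1}$$

Let $H_{\mathbf l}(\eta)$ be the entropy of the set of possible arrays $\Gamma_{\mathbf l}$ in the entrywise maximum norm. It vanishes for $\eta\ge1$. Put $\theta=\min\{1,d/(4s)\}$ and $\zeta=\theta d/16$. We first show that
$$H_{\mathbf l}(\eta)\le C^{D+q}\,2^{dL-\zeta R}\,\eta^{-\theta},\qquad0<\eta<1.\tag{6.2}$$

*Counting the entries.* An entry depends only on the multiset of its indices. If $q_h$ of the $l_i$ equal $h$, the number of multisets is $P=\prod_h\binom{|\Lambda_h|+q_h-1}{q_h}$. For $0<x\le1/2$,
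$$\binom{b+i-1}{i}\le x^{-i}(1-x)^{-b}\le x^{-i}e^{2bx}.$$
Use $x=2^{-1-(d+\zeta)h}$ for $h<l^*$, and $x=2^{-1-dh}$ for $h=l^*$. The sum of the exponents $2bx$ is at most $D(1+\sum_h2^{-\zeta h})$. Hence
$$P\le C^{D+q}2^{dL+\zeta R}.$$
Rounding each of these $P$ entries gives
$$H_{\mathbf l}(\eta)\le P\ln(2/\eta)\le C^{D+q}2^{dL+\zeta R}\eta^{-\theta/2}.\tag{6.3}$$

*Sampling.* Take $r=\lceil2^{dR/2}\rceil$ independent copies of $\xi$, and let $\tilde\Gamma$ be their empirical moment array. Each entry of $\tilde\Gamma$ has variance at most $1/r$. So, for some realization, the sum of $|\Gamma_{\mathbf l}-\tilde\Gamma|$ over the $P$ multisets is at most $Pr^{-1/2}$. We approximate $\tilde\Gamma$ and $\Gamma_{\mathbf l}-\tilde\Gamma$ separately, each to within $\eta/2$.

For $\tilde\Gamma$, round the coordinates of the copies at the levels $h\le l^*$ to a grid in $[-1,1]$, with error at most $\eta/(2q)$. There are at most $2rD2^{dl^*}$ such coordinates and at most $4q/\eta$ grid points.

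For $\Gamma_{\mathbf l}-\tilde\Gamma$, round towards zero to multiples of $\eta/2$. The multipliers form a vector of $\mathbb Z^P$ with $\ell_1$ norm at most $Py$, where $y=2r^{-1/2}/\eta$. With $t=y^{-1/2}$, the number of such vectors is at most
$$e^{tPy}\Big(\sum_{i\in\mathbb Z}e^{-t|i|}\Big)^P\le e^{P(ty+2/t)}=e^{3P\sqrt y}.$$

Since $r2^{dl^*}\le2\cdot2^{dL-dR/2}$ and $r^{-1/4}\le2^{-dR/8}$, we obtain
$$H_{\mathbf l}(\eta)\le2rD2^{dl^*}\ln(4q/\eta)+3P\sqrt y\le C^{D+q}2^{dL+\zeta R-dR/8}\eta^{-1/2}.\tag{6.4}$$
The geometric mean of (6.3) and (6.4), with weights $1-\theta$ and $\theta$, gives (6.2).

*Choice of the accuracies.* Let $\varepsilon'>0$ and $\kappa=\zeta s/(2d)$. Define the real number $L_R$ by $2^{-sL_R}=\varepsilon'2^{-\kappa R}$, and set
$$\eta_{\mathbf l}=\min\{1,2^{-2s(L_R-L)}\}.$$
Then
$$\eta_{\mathbf l}2^{-sL}=\varepsilon'\,2^{-\kappa R}\,2^{-s|L-L_R|}.$$
For $L\ge L_R$ we have $H_{\mathbf l}(\eta_{\mathbf l})=0$. For $L<L_R$, (6.2) and $2s\theta\le d/2$ give
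$$H_{\mathbf l}(\eta_{\mathbf l})\le C^{D+q}2^{dL_R-\zeta R}2^{-d(L_R-L)/2}=C^{D+q}(\varepsilon')^{-d/s}\,2^{-\zeta R/2}\,2^{-d(L_R-L)/2}.$$

A vector $\mathbf l$ is determined by the position of a largest entry, by the other $q-1$ entries, whose sum is $R$, and by $L$. In both displays we sum first over $L$ and then over the other entries. All these sums are geometric. So (6.1) is at most $C^q\varepsilon'$, and
$$\sum_{\mathbf l}H_{\mathbf l}(\eta_{\mathbf l})\le C^{D+q}(\varepsilon')^{-d/s}.$$
Taking $\varepsilon'=\varepsilon C^{-q}$ proves the lemma. •

**Proof of Lemma 4.2.** Put $a=a^0+v$ in (2.1), and expand both the product and $\exp(-\int v\,d\nu_\omega)$. This gives $L_{a^0+v}(\omega)=\sum_{q\ge0}\int v^{\otimes q}d\sigma_{q,\omega}$, where
$$\sigma_{q,\omega}=e^{-\int a^0d\nu_\omega}\prod_{i=1}^ky_i\sum_{\substack{S\subseteq\{1,\ldots,k\}\\|S|\le q}}\ \prod_{i\notin S}a^0(x_i)\ \bigotimes_{i\in S}\mathrm{Dirac}_{x_i}\otimes\frac{(-\nu_\omega)^{\otimes(q-|S|)}}{(q-|S|)!}.$$
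These signed measures do not depend on $v$. For $z>0$, their total variations satisfy
$$\sum_qz^q|\sigma_{q,\omega}|\le\prod_iy_i(a^0(x_i)+z)\;e^{-\int a^0d\nu_\omega+z\nu_\omega(\mathcal X)}\le e^{2mz}L_{a^0+z}(\omega).$$

Take $v=\rho u$ and $z=B\rho$, with $B$ to be chosen. Integrating with respect to $G$ and $G'$, we get
$$|f_G-f_{G'}|\le e^{2mz}L_{a^0+z}\sum_{q\ge1}B^{-q}\|E_Gu^{\otimes q}-E_{G'}u^{\otimes q}\|_\infty.$$

Cover $\mathcal T_q$ by balls of radius $\frac12\varepsilon e^{-2mz}(B/2)^q$. Put two laws in the same group when, for every $q$, their moment functions are assigned to the same ball. The required inequality then holds within each group. By Lemma 4.1, the logarithm of the number of groups is at most
$$(2e^{2mz}/\varepsilon)^{d/s}\sum_{q\ge1}C^{D+q}(B/2)^{-qd/s}.$$
For $B=B(s,d)$ large enough, this is at most $e^{C(D+\rho)}\varepsilon^{-d/s}$. •

**Proof of Lemma 4.3.** All densities lie in the ball of radius $1$ around $0$, so we may assume $\varepsilon<1$.

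*Bounded profiles.* Choose $\tau\ge0$ with $2^\tau\le A^{1/(s+d)}<2^{\tau+1}$, and put $\rho_0=A2^{-s\tau}$. Then $2^{d\tau}\le A^\beta$ and $\rho_0\le CA^\beta$.

Apply Lemma 4.1 with $q=1$ to the wavelet basis that starts at level $0$. It shows that the profiles with $\|a\|_s\le A$ can be split into $K$ Borel cells of uniform diameter at most $\rho_0$, where
$$\ln K\le C(A/\rho_0)^{d/s}\le CA^\beta.$$

Fix a cell and a profile $a^0$ in it. For $a$ in the cell, $v=a-a^0$ satisfies $\|v\|_\infty\le\rho_0$ and $\|v\|_s\le2A$. In the basis that starts at level $\tau$, put $e_\lambda=c\,2^{-sl}2^{-d(\tau+l)/2}\psi_\lambda$. By (3.1) and (3.2), $v=\rho u$ with $u$ as in (4.1), $\rho=C\rho_0$ and $D\le CA^\beta$. Since $\int L_{a^0+z}\,d\mu=1$, Lemma 4.2 shows that the mixtures over this cell have $\mathbb L_1$ entropy at most $e^{CA^\beta}\varepsilon^{-d/s}$.

A member of $\mathcal F_s(A)$ is a convex combination of $K$ such mixtures, one for each cell. We approximate each mixture to within $\varepsilon$, and the vector of weights to within $\varepsilon$ in $\ell_1$. This gives
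$$H(2\varepsilon,\mathcal F_s(A),\|\cdot\|_1)\le Ke^{CA^\beta}\varepsilon^{-d/s}+K\ln(3/\varepsilon),$$
and the first assertion follows.

*Unbounded profiles.* Let $f_G\in\mathcal F_s(\gamma,M)$. Splitting $G$ according to the least integer $i\ge1$ with $\|a\|_s\le i$, we write
$$f_G=\sum_{i\ge1}w_if_i,\qquad f_i\in\mathcal F_s(i),\qquad 0\le w_i\le\bar w_i=e^{1-((i-1)/M)^\gamma}.$$
Put $\varepsilon_i=\varepsilon/(2i^2)$. The set $\{wf:0\le w\le\bar w_i,\ f\in\mathcal F_s(i)\}$ has entropy at most $e^{Ci^\beta}(\bar w_i/\varepsilon_i)^{d/s}$ at radius $\varepsilon_i$. Indeed, the entropy is zero if $\varepsilon_i\ge\bar w_i$. Otherwise we approximate $w$ to within $\varepsilon_i/2$ and $f$ to within $\varepsilon_i/(2\bar w_i)$.

Since $\sum_i\varepsilon_i\le\varepsilon$,
$$H(\varepsilon,\mathcal F_s(\gamma,M),\|\cdot\|_1)\le\varepsilon^{-d/s}\sum_{i\ge1}e^{Ci^\beta}(2i^2\bar w_i)^{d/s}.$$
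The series converges for $\gamma>\beta$. All the constants used above are bounded when the parameters range over a compact set on which $s>0$ and $\gamma>\beta$. •

**Proof of Lemma 4.4.** Let $P$ be the law with density $f$, and let
$$Z=\max_{g,g'\in\mathcal G}\big(|(P_n-P)(g>g')|-p(g)-p(g')\big)_+.$$
We have $\sum_ge^{-np(g)^2}\le1$. Hoeffding's inequality and a union bound give $\Pr(Z>x)\le2e^{-2nx^2}$, so $EZ\le\sqrt{\pi/(2n)}$.

For every $g\in\mathcal G$,
$$\operatorname{crit}(g)\le\tfrac12\|g-f\|_1+2p(g)+Z.$$
Write $\hat f=\hat f^{Ad}$ and $S=\{\hat f>g\}$. Then
$$\begin{aligned}\tfrac12\|\hat f-g\|_1&\le\Big|\int_S\hat f\,d\mu-P_n(S)\Big|+|(P_n-P)(S)|+\tfrac12\|f-g\|_1\\&\le\operatorname{crit}(\hat f)+2p(g)+Z+\tfrac12\|f-g\|_1.\end{aligned}$$
As $\operatorname{crit}(\hat f)\le\operatorname{crit}(g)$, it follows that $\|\hat f-f\|_1\le3\|g-f\|_1+8p(g)+4Z$. •

**Proof of Theorem 5.1.** The loss is at most $2$, so we may assume that $n$ is large and, in (i), that $A\le n$.

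Round $s$ and $\gamma$ down to the grid, obtaining $s'$ and $\gamma'$, and round $A$ and $M$ up to integers. For large $n$ we have $\lceil s'\rceil=\lceil s\rceil$, so the classes only grow. Since $s-s'\le1/\ln n$, the quantities $n^{-s/(2s+d)}$ and $A^\beta$ change by bounded factors. If $\gamma>\beta$, this inequality persists with a fixed margin. We may therefore suppose that the class is one of those used to build $\mathcal G$.

Apply Lemma 4.4 to the net of this class whose radius $\varepsilon$ is of order $n^{-s/(2s+d)}$. Then $\sqrt{\varepsilon^{-d/s}/n}$ has the same order, and $\sqrt{\ln n/n}$ is smaller. Lemma 4.3 gives (i) and the case $\gamma>\beta$ of (ii).

For $\gamma\le\beta$, take $A=\lfloor(c'\ln n)^{1/\beta}\rfloor$. Moving the mass of $\{\|a\|_s>A\}$ to the zero profile changes $f_G$ by at most $2e^{1-(A/M)^\gamma}$ in $\mathbb L_1$, and yields a member of $\mathcal F_s(A)$. By Lemma 4.4 the risk is at most
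$$6e^{1-(A/M)^\gamma}+e^{CA^\beta}n^{-s/(2s+d)}.$$
For $c'$ small, the second term is a negative power of $n$. This proves the remaining case. •

**Proof of Theorem 5.2.** Apply Lemma 4.2 with $a^0=0$, the basis that starts at level $0$, and $\rho=CA$. It divides $\mathcal F_s^+(A)$ into at most $\exp(C\varepsilon^{-d/s})$ groups. If $f$ belongs to a group, the whole group lies between $(f-\varepsilon L_z)_+$ and $f+\varepsilon L_z$.

We have $L_z\le z^k\prod_iy_i$ and $f\ge A^{-k}e^{-mA}\prod_iy_i$. So the squared Hellinger width of this bracket is at most
$$4\varepsilon^2\int_{\{f>0\}}\frac{L_z^2}{f}\,d\mu\le4\varepsilon^2e^{mA}\sum_{k\ge0}\frac{(mAz^2)^k}{k!}=C\varepsilon^2.$$
The Hellinger bracketing entropy is therefore at most $C\varepsilon^{-d/s}$, with $d/s<2$. Integrating the tail bound of Lemma 6.3 proves the theorem. •

**Proof of Theorem 5.3.** All the profiles below vanish for the causes $j\ge2$. We use a standard fact: a sum of translates of $\pm b^s\varphi(\cdot/b)$ with disjoint supports, where $\varphi$ is a fixed smooth bump and $b\le1$, has Hölder norm at most $C$.

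Consider first a uniform design. Given the profile, the points $X_1(t_i)$ form a Poisson process on $[0,1]^d$ with intensity $a(\cdot,1)$. We use the left half of the cube to reveal a type, and the right half to hide a separate signal for each type.

*The types.* Let $w=\lfloor c_1A^\beta\rfloor$. If $w\ge1$, place in the left half $16w$ nonnegative smooth bumps of integral $1$, on disjoint cubes with side of order $w^{-1/d}$. Any sum of distinct bumps has Hölder norm at most $Cw^{1/\beta}$. This is at most $A/2$ for $c_1$ small.

Arrange the bumps in $w$ rows of $16$. A *type* chooses one bump from each row. At most $2^w16^{w/2}=8^w$ types agree with a given one in $w/2$ rows or more. Hence, for every $K\le2^w$, we can choose greedily $K$ types, any two of which agree in fewer than $w/2$ rows.

For $v=1,\ldots,K$, let $E_v$ be the event that at least $w/2$ bumps contain a point and that all these bumps belong to type $v$. The events $E_v$ are disjoint. Since $1-e^{-1}>1/2$, the event $E_v$ has probability at least $1/2$ when the intensity on the left half is the sum of the bumps of type $v$. It has probability $0$ under the other chosen types. If $w=0$, we take $K=1$, no bumps, and the sure event for $E_1$.

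*The signals.* Let $\chi\ge0$ be a smooth function supported in the right half, with $\|\chi\|_s\le1/4$, and equal to a constant $c_0>0$ on a fixed cube. In that cube take $p\ge cb^{-d}$ disjoint cubes $I_1,\ldots,I_p$ of side $b$. Let $\varphi_i$ be a copy, rescaled to $I_i$, of a fixed nonzero smooth bump with integral $0$.

For $\sigma\in\{-1,1\}^{K\times p}$, let $a_{\sigma,v}$ be the sum of the bumps of type $v$ and of
$$\chi+c_2b^s\sum_{i=1}^p\sigma_{v,i}\varphi_i.$$
For $c_2$ small, $a_{\sigma,v}\ge0$ and $\|a_{\sigma,v}\|_s\le A$. Let $G_\sigma$ be uniform on these $K$ profiles.

By convexity, changing one sign gives a divergence $\mathrm{KL}\le Cb^{2s+d}/K$ between the mixtures.

Let $E_{v,i}$ be the event that $E_v$ occurs and that the right half contains exactly one point, which lies in $I_i$. These events are disjoint. On $E_{v,i}$ the density depends on $\sigma$ only through $\sigma_{v,i}$, because the $\varphi_i$ have integral $0$. Its two versions there are at $\mathbb L_1$ distance at least $cb^{s+d}/K$.

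For $K\le n$ take $b=c_3(K/n)^{1/(2s+d)}$ with $c_3$ small. Lemma 6.1 gives the lower bound
$$c\,Kp\,b^{s+d}/K\ \ge\ c\,(K/n)^{s/(2s+d)}.\tag{6.5}$$
The choice $A=K=1$ gives (i) for a uniform design. The choice $K=\min\{2^w,n\}$ gives (ii).

*Proof of (iii).* Take $A=C(\ln n)^{1/\beta}$, so that $K=n$ is allowed, and put $\varrho=e^{-(A/M)^\gamma}$. Give mass $1-\varrho$ to the zero profile and mass $\varrho$ to $G_\sigma$. The resulting densities belong to $\mathcal F_s(\gamma,M)$. The divergences do not increase, and the distances on the events $E_{v,i}$ are multiplied by $\varrho$. So (6.5) becomes $c\varrho$.

*Clock designs.* Take the single profile $a_\sigma=c_0+c_2b^s\sum_i\sigma_i\varphi_i$. Changing $\sigma_i$ gives
$$\mathrm{KL}\le Cb^{2s}E_\sigma\nu_\omega(I_i\times\{1\}).$$
The average of this bound over $i$ is at most $Cb^{2s+1}$. The first failure time has density $a_\sigma(t)\exp(-\int_0^ta_\sigma)$. On $I_i$ this depends only on $\sigma_i$, and for small $b$ its two versions are at $\mathbb L_1$ distance at least $cb^{s+1}$. Lemma 6.1 with $b=c_3n^{-1/(2s+1)}$ completes the proof of (i). •

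**Proof of Theorem 5.4.**

*Upper bound.* Let $Q(t)$ be $Q_0(t)$ minus the operator of multiplication by the total jump rate $\sum_{j\ge0}Q_j(t)\mathbf 1$. Let $U$ solve $U'=UQ$ with $U(0)=I$. Then $U$ is invertible and $(U^{-1})'=-QU^{-1}$. By Gronwall's inequality and repeated differentiation, the operators $B_j=UQ_jU^{-1}$ satisfy $\|B_j\|_s\le C$.

The evolution from $t$ to $t'$ without a recorded failure is given by $U(t)^{-1}U(t')$. Hence
$$f(\mathbf t,\boldsymbol\delta)=\pi B_{\delta_1}(t_1)\cdots B_{\delta_k}(t_k)U(1)\mathbf 1.\tag{6.6}$$
The right side is defined on all of $[0,1]^k$ and is bounded by $C^k$.

Fix $k\ge1$ and $\boldsymbol\delta$. The simplex $\Delta_k$ is covered by at most $\binom{2^\tau+k-1}{k}\le8^k$ dyadic cubes of side $2^{-\tau}$. Let $\mathbf l$ have weight $w$ and $p$ nonzero entries. The number of tensor wavelets with levels $\mathbf l$ in these cubes is at most
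$$C^k2^{l_1+\cdots+l_k}=C^k2^{w-p\tau}\le C^k2^wk^{-p}.$$
Apply (3.2) to each factor of (6.6). The sum of the squares of the corresponding coefficients is at most
$$C^k2^{-k\tau}2^{-2sw}\le C^kk^{-p}2^{-2sw}.$$
With $x=J^{-2/3}$, the number of such vectors $\mathbf l$ is at most $2^kw^p/p!\le2^kx^{-p}e^{xw}$.

The integrated variance of (4.3) is at most $C^k\dim(W_k)/n$. Its squared bias is at most the sum of the squared coefficients with $w>J$ in the covering cubes. For large $n$ we obtain
$$\begin{aligned}E\int_{\Delta_k}(\hat f^L-f)^2d\mathbf t&\le C^k\sum_{p=0}^k(kx)^{-p}\Big(\frac1n\sum_{w\le J}2^we^{xw}+\sum_{w>J}2^{-2sw}e^{xw}\Big)\\&\le C^k\Big(1+\frac{J^{2/3}}k\Big)^ke^{J^{1/3}}n^{-2s/(2s+1)}.\end{aligned}$$

The simplex has volume $1/k!\le(e/k)^k$. We apply the Cauchy-Schwarz inequality and sum over the $m^k$ sequences of causes and over $k$. This gives
$$E\|\hat f^L-f\|_1\le n^{-1/2}+e^{J^{1/3}}n^{-s/(2s+1)}\sum_{k\ge1}C^k\Big(k^{-k/2}+\Big(\frac{J^{1/3}}k\Big)^k\Big).$$
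The series is at most $e^{CJ^{1/3}}$, and the upper bound follows.

*Lower bound: the perturbations.* Let $\psi$ be a compactly supported orthonormal wavelet of class $C^{\lceil s\rceil}$ (Daubechies (1992)). Let $\varphi\ge|\psi|$ be smooth and compactly supported.

Put $k=\lfloor c_1(\ln n)^{1/3}\rfloor$. Divide $[0,1/2]$ into consecutive intervals $I_1,\ldots,I_k$ of equal length. Their product has volume $v=(2k)^{-k}$. There is an integer $l_0\le\log_2k+C$ such that, for $l\ge l_0$, each $I_i$ contains the supports of at least $c2^l/k$ of the functions $\psi(2^l\cdot-b)$, $b\in\mathbb Z$.

Put $\vartheta=(2c_2)^k2^{-(s+1/2)J}$, where $J$ now denotes the least integer for which $n\vartheta^2\le c_3$. Here $c_2$ and $c_3$ are small constants, chosen independently of $c_1$. Then
$$J\sim\frac{\log_2n}{2s+1},\qquad\vartheta2^{J/2}\ge c^kn^{-s/(2s+1)}.\tag{6.7}$$

Let $\mathcal A$ be the set of all $\alpha=((l_i,b_i))_{i\le k}$ such that $l_i\ge l_0$, $\sum_il_i=J$, and $\psi(2^{l_i}\cdot-b_i)$ is supported in $I_i$. The functions
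$$\Psi_\alpha(\mathbf t)=\prod_i2^{l_i/2}\psi(2^{l_i}t_i-b_i)$$
are orthonormal. Let $T$ be the number of possible vectors $(l_i)$. For large $n$,
$$T\ge(J/2k)^{k-1},\qquad|\mathcal A|\ge c^kvT2^J,\qquad\sum_\alpha\Psi_\alpha^2\le C^kT2^J.\tag{6.8}$$
For $\sigma\in\{-1,1\}^{\mathcal A}$ put $g_\sigma=\sum_\alpha\sigma_\alpha\Psi_\alpha$.

*The hidden process.* Only cause $1$ occurs. Take small nonnegative smooth functions $\chi_1$ and $\chi_2$. The function $\chi_1$ is a positive constant on $[0,1/2]$ and vanishes on $[2/3,1]$. The function $\chi_2$ is nonzero and supported in $[2/3,1]$. The hidden state is a finite word, initially empty.

Before time $2/3$, failures occur at rate $\chi_1(t)$. A failure at time $t$ appends to the word the letter $(l,b,\pm)$, where $l\ge0$ and $b\in\mathbb Z$, with probability
$$c_22^{-sl}(\varphi\pm\psi)(2^lt-b).$$
With the remaining probability it appends a blank. For $c_2$ small this defines a probability law. Since $s$ is not an integer,
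$$\sum_{l\ge0}2^{-(s-\lfloor s\rfloor)l}\min\{1,2^l|t-t'|\}\le C|t-t'|^{s-\lfloor s\rfloor}.$$
So this law is an $\ell_1$ valued function of $t$ with Hölder norm at most $C$.

After time $2/3$ the word is frozen, and failures occur at rate $(1+Z/2)\chi_2(t)$. If the word consists of exactly $k$ non-blank letters whose indices form some $\alpha\in\mathcal A$, then $Z$ is $\sigma_\alpha$ times the product of their signs. Otherwise $Z=0$. For $\chi_1$ and $\chi_2$ small enough, the resulting density $f_\sigma$ belongs to $\mathcal M_s(1)$.

Given exactly $k$ failures before time $2/3$, at the times $\mathbf t$, we have $E(Z\mid\mathbf t)=\vartheta g_\sigma(\mathbf t)$. The probability $\Pr(Z\ne0\mid\mathbf t)$ does not depend on $\sigma$. Let $p_-,p_0,p_+$ be the Poisson densities of the later failures for $Z=-1,0,1$. The conditional densities of the later failures under $\sigma$ and $\sigma'$ differ by
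$$\tfrac12\vartheta\,(g_\sigma-g_{\sigma'})(\mathbf t)\,(p_+-p_-).$$
Both are at least $cp_-$, and $(p_+-p_-)^2/p_-$ is integrable. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence, we get
$$\|f_\sigma-f_{\sigma'}\|_1\ge c^k\vartheta\int|g_\sigma-g_{\sigma'}|,\qquad\mathrm{KL}(f_\sigma,f_{\sigma'})\le C\vartheta^2|\mathcal A|.\tag{6.9}$$

*Separation.* For uniform random signs, $Eg_\sigma^4\le3(\sum_\alpha\Psi_\alpha^2)^2$. By (6.8), at least half of the vectors $\sigma$ satisfy $\int g_\sigma^4\le C^kv(T2^J)^2$.

A Hamming ball of radius $|\mathcal A|/4$ contains at most a fraction $e^{-|\mathcal A|/8}$ of all vectors. So, within that half, we can choose greedily at least $\frac12e^{|\mathcal A|/8}$ vectors at mutual distance at least $|\mathcal A|/4$. For two of them, $g=g_\sigma-g_{\sigma'}$ satisfies $\int g^2\ge|\mathcal A|$. Hölder's inequality gives
$$\int|g|\ge\frac{(\int g^2)^{3/2}}{(\int g^4)^{1/2}}\ge c^kv(T2^J)^{1/2}.$$

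For $c_3$ small, (6.9) allows us to apply Lemma 6.2. With (6.7) and (6.8), it yields
$$\mathcal R_n(\mathcal M_s(1))\ge c^kv\sqrt T\,\vartheta2^{J/2}\ge n^{-s/(2s+1)}J^{-1/2}\big(cJ^{1/2}k^{-3/2}\big)^k.$$
The constant $c$ does not depend on $c_1$. For $c_1$ small, the last factor is at least $e^k$. This proves the lower bound. •

## Appendix

The three classical results used above are recalled here. In each of them we observe $n$ i.i.d. copies.

**Lemma 6.1 (Assouad's lemma)** *Let $f_\sigma$, $\sigma\in\{-1,1\}^P$, be densities, and let $\sigma^i$ be $\sigma$ with its $i$th sign changed. Let $S$ be a function of one observation, and let $E_1,\ldots,E_P$ be disjoint sets. Suppose that the law of $S$ restricted to $E_i$ depends on $\sigma$ only through $\sigma_i$, and that its two versions are at $\mathbb L_1$ distance at least $\Delta$. If the average of $n\,\mathrm{KL}(f_\sigma,f_{\sigma^i})$ over $\sigma$ and $i$ is at most $1/2$, then $\mathcal R_n(\{f_\sigma\})\ge P\Delta/8$.*

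**Lemma 6.2 (Fano's lemma)** *Let $f_1,\ldots,f_K$, $K\ge4$, be densities with $\|f_i-f_j\|_1\ge\Delta$ and $n\,\mathrm{KL}(f_i,f_j)\le\frac14\ln K$ for all $i\ne j$. Then $\mathcal R_n(\{f_i\})\ge\Delta/8$.*

For these two lemmas see Tsybakov (2009, Chapter 2). The form of Lemma 6.1 given here follows by summing the two point bound over $i$ and using the inequalities of Pinsker and Jensen.

**Lemma 6.3 (Wong and Shen)** *Let a class of densities have Hellinger bracketing entropy at most $C_0\varepsilon^{-r}$ for all $\varepsilon>0$ small enough, with $0<r<2$. Then there are $C,c>0$ such that, for every $f$ in the class and every $\varepsilon\ge Cn^{-1/(2+r)}$, a maximum likelihood estimator $\hat f$ over the class satisfies*
$$\Pr\Big(\big\|\sqrt{\hat f}-\sqrt f\big\|_2\ge\varepsilon\Big)\le4e^{-cn\varepsilon^2}.$$

This is a special case of Theorem 1 of Wong and Shen (1995).
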